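# Bounds on the Number of Linear Modes Needed to Fit a Sampled Soft-Contact System

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of modes that a switched linear model needs in order to fit a linear system with one soft contact. The system is sampled with a small period $h$, and every state must be fitted within relative tolerance $\epsilon$. Because the switching signal is latent, one matrix may serve a curved or disconnected set of states, and the usual lower bounds for piecewise linear approximation do not apply.

Our results hold for every controllable and observable system of dimension $n\ge2$, with constants that depend on the system. For fixed small $h$, the number of modes is $\epsilon^{-(n-1)/2}$ up to logarithmic factors. If $n\ge3$ and $\epsilon\ge h^7$, it is $\Theta(1+h/\sqrt\epsilon+h^3/\epsilon)$. If $\epsilon=h^a$ with $4\le a\le n-1$, its order lies between $h^{-a^2/14+1}$ and $h^{-a^2/10}$, so no fixed power of $1/\epsilon$ suffices in all dimensions. We also determine, up to constants, the size of the smallest model with convex regions. It is polynomially larger than the latent count when $n\ge4$ and $a>6$.

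## 1 Introduction

Mechanical systems with compliant contacts are piecewise linear in continuous time, which makes them natural targets for switched linear identification. Berger, Narasimhamurthy, Watanabe, Lahijanian and Sankaranarayanan [3] give an identification algorithm whose running time is linear in the size of the data and exponential in the number of modes. They apply it to a cartpole with soft walls and an acrobot with soft joint limits. They note that sampling produces infinitely many modes, and they report that three modes nevertheless account for most of their data. In this paper, we ask how far this observation extends as the tolerance is tightened.

One answer suggests itself. A contact can begin at any instant of a sampling period, so one should place a grid on that instant and use one matrix per grid point. This gives about $h/\sqrt\epsilon$ modes, and we show that it is optimal for $\epsilon\ge h^4$. In dimension at least three it fails for smaller tolerances, because a state can cross the contact boundary several times within one period. Eventually a single contact requires $\epsilon^{-(n-1)/2}$ modes, up to logarithms. That many modes would suffice for any homogeneous nonlinear map that is smooth away from the origin.

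The main difficulty is that modes are latent. A mode need not be a local linearization, and its label can carry information about the output. This freedom is useful: we exploit it to beat every model with convex regions by a polynomial factor. The key step in our lower bounds is therefore an estimate on the volume of states that an *arbitrary* matrix can fit. Each crossing adds a rank-one term to the second derivative of the sampled map. We treat the resulting quadratic model by Fourier analysis and transfer the estimate to the true map by induction on scales.

### 1.1 Related Work

Bounded-error identification seeks few submodels that fit a given data set; see Amaldi and Mattavelli [1], Bemporad et al. [2], and the monograph of Lauer and Bloch [9]. This literature, like [3], concerns algorithms and their complexity. Jin et al. [8] learn linear complementarity systems, which represent many modes compactly, and Çamlıbel et al. [5] study the switching behavior of conewise linear systems. We are not aware of earlier bounds on the number of latent modes created by sampling such a system.

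The rate $\epsilon^{-(n-1)/2}$ is familiar from the approximation of convex bodies by polytopes [6], and our lower bound for convex regions is the standard argument from that subject. For latent modes, the closest work we know concerns the Oberlin curvature condition, studied in general codimension by Gressman [7]. For a $d$-dimensional graph in $\mathbb R^{2d}$, that condition bounds the measure within distance $\eta$ of a $d$-plane by at best $O(\eta^{d/3})$. We need, and prove for our maps, the bound $\eta^{d/2}$ up to logarithms.

Several tools are borrowed. Lemma 1 adapts Pólya's factorization of differential operators [11]. The iteration in Lemma 5 is modeled on the passage from quadratic to general surfaces in decoupling theory [4, 12]. Lemma 6 uses Littman's principle that the rank of a Hessian controls Fourier decay [10].

## 2 Problem Formulation

Vectors are bold and matrices are upper case. We write $\|\cdot\|$ for the $L_\infty$ norm, $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$ and $[k]=\{1,\dots,k\}$. The entrywise square of $\mathbf v$ is $\mathbf v^{\circ2}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ stand for constants that may depend on the system, but not on $h$, $\epsilon$ or the modes.

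**Definition 1** (Soft-Contact System). A soft-contact system is an equation
$$\dot{\mathbf x}=A\mathbf x+\mathbf b\,(\mathbf c^\top\mathbf x)_+,\qquad \mathbf x\in\mathbb R^n. \tag{1}$$
Its time-$h$ map is $\Phi_h$. We let $p$ be the dimension of the span of the vectors $A^i\mathbf b$, and $\nu+1$ the dimension of the span of the rows $\mathbf c^\top A^i$, for $i\ge0$.

A controllable and observable system has $p=n$ and $\nu=n-1$.

**Definition 2** (Mode Counts). A matrix $M$ *fits* $\mathbf x$ if $\|\Phi_h(\mathbf x)-M\mathbf x\|\le\epsilon\|\mathbf x\|$. The *latent count* $m(h,\epsilon)$ is the least number of matrices such that every $\mathbf x\in\mathbb R^n$ is fitted by one of them. The *convex count* $m_{\rm cvx}(h,\epsilon)$ is the least number of convex sets covering $\mathbb R^n$ such that each set is fitted by a single matrix.

*Remark 1.* The formulation in [3] also has an absolute error bound $\tau$ and a magnitude bound $\gamma$. Our lower bounds use only states with $\|\mathbf x\|\asymp1$, on which $\tau$ amounts to replacing $\epsilon$ by $\epsilon+O(\tau)$. They hold for all $\gamma$. The matrices in our upper bounds are $I+O(h)$.

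### 2.1 The Number of Modes

Let $\lambda_j=\max(1,h^j/\epsilon)$. Our main result is the following.

**Theorem 1.** *Suppose that $1\le\nu\le p$. There is $h_0>0$ such that the following hold for all $0<h\le h_0$ and $0<\epsilon\le1/2$.*

*(a)* $m_{\rm cvx}(h,\epsilon)\asymp\max_{r\in[\nu]}\lambda_{r+1}^{r/2}$.

*(b)* $m(h,\epsilon)\lesssim\max_{r\in[\nu]}\prod_{j=0}^{r-1}\lambda_{r+1+\lfloor j/2\rfloor}^{1/2}$.

*(c)* $m(h,\epsilon)\gtrsim\lambda_{2r}^{r/2}/\log^C(1/\epsilon)$ *for every $r\in[\nu]$.*

*(d)* $m(h,\epsilon)\gtrsim\frac1{\log(1/\epsilon)}\prod_{i=0}^{q-1}\frac{h^{3q+i}}\epsilon$ *for every integer $q\ge1$ with $3q-1\le\nu$.*

*(e) If $\nu\ge2$ and $\epsilon\ge h^7$, then $m(h,\epsilon)\asymp1+h/\sqrt\epsilon+h^3/\epsilon$.*

Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 derives the remaining rates stated in the abstract.

## 3 Constructing the Modes

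We proceed in stages. First we show that repeated crossings can only occur at low speed. We then discretize the crossing times, and finally round the residual.

### 3.1 Counting Crossings

For a piecewise constant $u:[0,h]\to\{0,1\}$, consider
$$\dot{\hat{\mathbf x}}=(A+u(t)\mathbf b\mathbf c^\top)\hat{\mathbf x},\qquad\hat{\mathbf x}(0)=\mathbf x,\qquad\hat y=\mathbf c^\top\hat{\mathbf x}. \tag{2}$$
Let $\Gamma_1=\mathbb R^n$. For $2\le r\le\nu$, let
$$\Gamma_r=\{\mathbf x:\ |\mathbf c^\top A^i\mathbf x|\le C_0h^{r-i}\|\mathbf x\|\ \text{ for }0\le i<r\}.$$

**Lemma 1.** *There is a constant $C_0$ such that, for all small $h$, all $u$ and all $r\in[\nu]$:*

1. *Either $\hat y\equiv0$, or $\hat y$ has at most $\nu$ zeros in $[0,h]$.*
2. *If $\hat y$ has at least $r$ zeros in $[0,h]$, then $\mathbf x\in\Gamma_r$.*
3. *If $\mathbf x\in\Gamma_r$, then $|\dot{\hat y}|\lesssim h^{r-1}\|\mathbf x\|$ on $[0,h]$.*

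*Proof.* Put $z_i=\mathbf c^\top A^i\hat{\mathbf x}$ and $\beta_i=\mathbf c^\top A^i\mathbf b$. Then $\dot z_i=z_{i+1}+u\beta_iz_0$, and $z_{\nu+1}=\sum_{j\le\nu}\gamma_jz_j$ for constants $\gamma_j$. Hence $\mathbf z=(z_0,\dots,z_\nu)$ solves $\dot{\mathbf z}=H(t)\mathbf z$, where $H$ is bounded, has ones on the superdiagonal and vanishes above it.

The fundamental matrix is $I+O(h)$. It therefore factors as $TU$, with $T$ lower triangular, $U$ unit upper triangular, and both $I+O(h)$. Differentiating gives
$$\dot UU^{-1}=T^{-1}HT-T^{-1}\dot T.$$
The left side is strictly upper triangular. The right side vanishes above the superdiagonal, and its superdiagonal entries are the continuous functions $\rho_i=T_{i+1,i+1}/T_{ii}\in[\frac12,2]$. Thus $\mathbf w=T^{-1}\mathbf z=U\mathbf z(0)$ satisfies
$$\dot w_i=\rho_iw_{i+1}\ \ (i<\nu),\qquad\dot w_\nu=0,\qquad\mathbf w(0)=\mathbf z(0),\qquad\hat y=T_{00}w_0.$$

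By Rolle's theorem, if $\hat y$ has $k$ zeros then $w_i$ has at least $k-i$ zeros. For $k=\nu+1$, this forces $w_\nu,w_{\nu-1},\dots,w_0$ to vanish identically in turn, proving the first claim. For $k=r$, it gives $\sup|w_i|\le2h\sup|w_{i+1}|$ for $i<r$. Since $\sup|w_r|\lesssim\|\mathbf x\|$, the second claim follows.

The third claim is immediate for $r=1$. For $r\ge2$, integrating downward from $i=r$ gives $|w_i|\lesssim h^{r-i}\|\mathbf x\|$. Finally, $\dot{\hat y}=z_1+u\beta_0z_0$ is a bounded combination of $w_0$ and $w_1$. □

### 3.2 Discretizing the Crossing Times

**Lemma 2.** *Given positive integers $K_1,\dots,K_\nu$, one can cover $\mathbb R^n$ by convex cells, with $O(K_r^r)$ cells of each order $r\in[\nu]$, such that the following holds. On a cell of order $r$, the function $\|\mathbf x\|$ is linear, and there is a matrix $M$ with*
$$\Phi_h(\mathbf x)-M\mathbf x=\sum_{i<p}\alpha_i(\mathbf x)A^i\mathbf b,\qquad|\alpha_i(\mathbf x)|\lesssim h^{r+1+i}K_r^{-2}\|\mathbf x\|. \tag{3}$$

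*Proof.* Split $[0,h]$ into $K$ equal steps and run (2), choosing $u$ at the start of each step. Set $u=1$ if $\hat y>0$, set $u=0$ if $\hat y<0$, and keep the previous value (initially $0$) if $\hat y=0$. Call the result the $K$-*pattern* of $\mathbf x$. A switch at time $lh/K$ implies a zero of $\hat y$ in $[(l-1)h/K,\,lh/K)$. By Lemma 1, a pattern has at most $\nu$ switches.

A cell of order $r$ consists of the states in $\Gamma_r$ that have a prescribed $K_r$-pattern with at most $r$ switches and satisfy $\|\mathbf x\|=\pm x_l$ for a prescribed index and sign. These conditions are linear inequalities, so the cell is convex. There are at most $4nK_r^r$ such cells.

Given $\mathbf x$, take the least $r$ for which its $K_r$-pattern has at most $r$ switches. If $r\ge2$, its $K_{r-1}$-pattern has at least $r$ switches, so $\mathbf x\in\Gamma_r$ by Lemma 1. Hence the cells cover $\mathbb R^n$.

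Let $M$ be the transition matrix of (2) for the pattern of a cell, and let $f=\hat y_+-u\hat y$. The function $f$ vanishes on every closed step that contains no zero of $\hat y$. Unless $\hat y\equiv0$, at most $2\nu$ steps contain a zero. On these steps, $|f|\le|\hat y|\lesssim h^{r-1}(h/K_r)\|\mathbf x\|$ by Lemma 1. Therefore
$$\int_0^h|f|\lesssim h^{r+1}K_r^{-2}\|\mathbf x\|.$$

Let $\mathbf e$ be the solution of (1) minus that of (2). Then $\dot{\mathbf e}=A\mathbf e+\mathbf bv$, with $|v|\le|\mathbf c^\top\mathbf e|+|f|$. Grönwall's inequality gives $\int_0^h|v|\lesssim\int_0^h|f|$. Now $\mathbf e(h)=\int_0^he^{A(h-t)}\mathbf b\,v(t)\,dt$. In the basis $\mathbf b,\dots,A^{p-1}\mathbf b$, the coefficient of $A^i\mathbf b$ in $e^{At}\mathbf b$ is $O(t^i)$. This proves (3). □

Taking $K_r=\lceil C\lambda_{r+1}^{1/2}\rceil$ proves the upper bound in Theorem 1(a).

### 3.3 Rounding the Residual

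The residual in (3) is much smaller in some directions than in others. A latent model can use a coarser time grid and store the large components of the residual in the mode label.

*Proof of Theorem 1(b).* On a cell where $\|\mathbf x\|=\mathbf k^\top\mathbf x$, round each $\alpha_i(\mathbf x)/\|\mathbf x\|$ toward zero to a multiple $\bar\alpha_i$ of $\epsilon/C$. For large $C$, the matrix $M+\sum_i\bar\alpha_iA^i\mathbf b\,\mathbf k^\top$ fits $\mathbf x$. Hence
$$m(h,\epsilon)\lesssim\sum_{r\in[\nu]}K_r^r\prod_{i<p}\big(1+\lambda_{r+1+i}/K_r^2\big). \tag{4}$$
Put $k=\lfloor r/2\rfloor$ and $K_r=\lceil\lambda_{r+1+k}^{1/2}\rceil$. As $\lambda_j$ is nonincreasing in $j$, the $r$th term is at most a constant times
$$\lambda_{r+1+k}^{r/2-k}\prod_{i<k}\lambda_{r+1+i}=\prod_{j=0}^{r-1}\lambda_{r+1+\lfloor j/2\rfloor}^{1/2}.\qquad\square$$

*Remark 2.* This section does not use the assumption $\nu\le p$. If $p=1$, then (4) with $K_r=1$ gives $m\lesssim1+h^2/\epsilon$ in every dimension. Thus the latent lower bounds require some controllability.

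## 4 Volume Argument

We now show that one matrix fits only a small fraction of a suitable family of states.

### 4.1 States with Several Crossings

Fix $r\in[\nu]$. The rows $\mathbf c^\top A^i$ for $0\le i\le\nu$ are independent, and so are the vectors $A^j\mathbf b$ for $j<r\le p$. We can therefore choose:

- a state $\mathbf x^*$ with $\mathbf c^\top A^i\mathbf x^*=0$ for $i<r$ and $\theta_r:=\mathbf c^\top A^r\mathbf x^*/r!\ne0$;
- vectors $\mathbf f_0,\dots,\mathbf f_{r-1}$ with $\mathbf c^\top A^i\mathbf f_j=j!\,\delta_{ij}$ for $0\le i\le\nu$;
- vectors $\mathbf g_0,\dots,\mathbf g_{r-1}$ with $\mathbf g_i^\top(-A)^j\mathbf b=j!\,\delta_{ij}$ for $0\le j<r$.

For $\boldsymbol\theta=(\theta_0,\dots,\theta_{r-1})$ and $0\le i<r$, define
$$\mathbf x_{\boldsymbol\theta}=\mathbf x^*+\sum_{j<r}h^{r-j}\theta_j\mathbf f_j,\qquad F_i(\boldsymbol\theta)=\frac{\mathbf g_i^\top\big(e^{-Ah}\Phi_h(\mathbf x_{\boldsymbol\theta})-\mathbf x_{\boldsymbol\theta}\big)}{h^{r+1+i}}.$$
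Let $\boldsymbol\theta^*$ be the point for which $\sum_{j\le r}\theta_js^j$ has the roots $s_j^*=j/(r+1)$, $j\in[r]$. Let $\Omega$ be a small closed ball around $\boldsymbol\theta^*$, independent of $h$.

Replacing $\Phi_h$ by a matrix $M$ in the definition of $F$ gives an affine map $L$. If $M$ fits $\mathbf x_{\boldsymbol\theta}$ with $\boldsymbol\theta\in\Omega$, then
$$|F_i(\boldsymbol\theta)-L_i(\boldsymbol\theta)|\le\eta_i:=C_1\epsilon/h^{r+1+i}\qquad(0\le i<r), \tag{5}$$
where we take $C_1\ge1$. Consequently, *if (5) holds on a set of volume at most $V$ for every affine $L$, then $m(h,\epsilon)\ge\mathrm{vol}(\Omega)/V$.*

**Lemma 3.** *The map $F$ extends smoothly in $(\boldsymbol\theta,h)$ to a neighborhood of $(\boldsymbol\theta^*,0)$. On this neighborhood,*
$$D^2F(\boldsymbol\theta)[\mathbf v,\mathbf v]=\sum_{j=1}^r(\boldsymbol\ell_j^\top\mathbf v)^2\,\boldsymbol\omega_j, \tag{6}$$
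*where $\boldsymbol\ell_j$ and $\boldsymbol\omega_j$ are continuous in $(\boldsymbol\theta,h)$. At $(\boldsymbol\theta^*,0)$, both are positive multiples of $(1,s_j^*,\dots,(s_j^*)^{r-1})$.*

*Proof.* Let $\mathbf x(t)$ solve (1) from $\mathbf x_{\boldsymbol\theta}$. Put $n_i=(r-i)_+$ and $Z_i(s)=h^{-n_i}\mathbf c^\top A^i\mathbf x(hs)$, for $s\in[0,1]$ and $0\le i\le\nu$. Then
$$Z_i'=h^{1+n_{i+1}-n_i}Z_{i+1}+h^{1+r-n_i}\beta_i(Z_0)_+\quad(i<\nu),$$
$$Z_\nu'=\sum_{j\le\nu}h^{1+n_j}\gamma_jZ_j+h^{1+r}\beta_\nu(Z_0)_+.$$
The initial values are $Z_i(0)=i!\,\theta_i$ for $i\le r$, and constants for $i>r$. By variation of constants, $F_i=Y_i(1)$, where
$$Y_i'=\psi_i(s)(Z_0)_+,\qquad Y_i(0)=0,\qquad\psi_i(s)=h^{-i}\mathbf g_i^\top e^{-Ahs}\mathbf b.$$
All coefficients extend smoothly to $h=0$. There, $\psi_i(s)=s^i$, the contact terms in the $Z$ equations vanish, and $Z_0(s)=\sum_{j\le r}\theta_js^j$.

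Write the system for $\mathbf X=(Z,Y)$ as $\mathbf X'=\tilde A\mathbf X+\tilde{\mathbf b}(s)(\mathbf e_0^\top\mathbf X)_+$, where $\mathbf e_0^\top\mathbf X=Z_0$. Near $(\boldsymbol\theta^*,0)$, continuous dependence makes $Z_0$ close in $C^1$ to the polynomial with roots $s_j^*$. It therefore has exactly $r$ zeros $s_1<\dots<s_r$, all simple. The solution is a composition of $r+1$ linear flows. Applying the implicit function theorem at each crossing in turn shows that the $s_j$ and $\mathbf X(1)$ are smooth in $(\boldsymbol\theta,h)$.

Let $\Psi$ be the transition matrix of the linear system with these switching times, so that $\mathbf X(1)=\Psi(1,0)\mathbf X(0)$. Then
$$\partial_{s_j}\Psi(1,0)=-\operatorname{sign}(Z_0'(s_j))\,\Psi(1,s_j)\,\tilde{\mathbf b}(s_j)\,\mathbf e_0^\top\Psi(s_j,0).$$
This matrix annihilates $\mathbf X(0)$, because $Z_0(s_j)=0$. Hence $D_{\boldsymbol\theta}\mathbf X(1)=\Psi(1,0)B$, where $B=D_{\boldsymbol\theta}\mathbf X(0)$ is constant. The same argument at earlier times gives $Ds_j=-\boldsymbol\ell_j^\top/Z_0'(s_j)$, with $\boldsymbol\ell_j^\top=\mathbf e_0^\top\Psi(s_j,0)B$.

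Differentiating once more yields (6), where $\boldsymbol\omega_j$ is the $Y$ part of $\Psi(1,s_j)\tilde{\mathbf b}(s_j)/|Z_0'(s_j)|$. At $h=0$, we have $\boldsymbol\ell_j=(s_j^i)_{i<r}$ and $\boldsymbol\omega_j=\boldsymbol\ell_j/|Z_0'(s_j)|$. □

By the Vandermonde determinant, both families in (6) are uniformly independent for small $\Omega$ and $h_0$. Also, the Hessian of $F_0$ is at least $cI$ for a constant $c>0$. This last fact already settles two parts of the theorem.

*Proof of Theorem 1(a), lower bound.* A convex region pulls back to a convex subset of $\Omega$ on which $G=F_0-L_0$ satisfies $|G|\le\eta_0$. For any two of its points,
$$\tfrac c4|\boldsymbol\theta-\boldsymbol\theta'|^2\le G(\boldsymbol\theta)+G(\boldsymbol\theta')-2G\big(\tfrac{\boldsymbol\theta+\boldsymbol\theta'}2\big)\le4\eta_0.$$
Its volume is thus $O(\eta_0^{r/2})$, and $m_{\rm cvx}\gtrsim\lambda_{r+1}^{r/2}$. □

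*Proof of Theorem 1(e).* Take $r\in\{1,2\}$, and follow a ray in $\Omega$ from the minimizer of $G=F_0-L_0$ on $\Omega$. At distance $t$, the derivative of $G$ along the ray is at least $ct$. So $|G|\le\eta_0$ holds at most on an interval $[t_1,t_2]$ with $t_2^2-t_1^2\le4\eta_0/c$. The total volume is $O(\eta_0^{1/2})$ for $r=1$ and, in polar coordinates, $O(\eta_0)$ for $r=2$. Thus $m\gtrsim\max(\lambda_2^{1/2},\lambda_3)$.

These are also the terms $r=1,2$ of (b). For $\epsilon\ge h^7$, the only other terms that can exceed $1$ are $\lambda_4\lambda_5^{1/2}$, $\lambda_5\lambda_6$ and $\lambda_6$. They all equal $1$ if $\lambda_4=1$. Otherwise they are at most $\lambda_4/h=\lambda_3$, since $\lambda_5\le h^{-2}$ and $\lambda_6\le h^{-1}$. □

### 4.2 The Quadratic Model

For larger $r$ we must use several outputs together. The Fejér kernel $2\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi t}d\xi$ is nonnegative, and is at least $1$ for $|t|\le1$. Hence, for $G:\mathbb R^d\to\mathbb R^k$, a cutoff $\chi\ge0$ and tolerances $\mu_j>0$,
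$$\int_{\{|G_j|\le\mu_j\ \forall j\}}\chi\ \le\ 2^k\prod_j\mu_j\int_{\{|\xi_j|\le1/\mu_j\ \forall j\}}\Big|\int\chi(\mathbf v)e^{\mathrm i\boldsymbol\xi^\top G(\mathbf v)}d\mathbf v\Big|\,d\boldsymbol\xi. \tag{7}$$

For a square matrix $J$ with singular values $\sigma_i$, let $\mathcal D(J)=\prod_i\max(1,\sigma_i)$. The product of the $k$ largest singular values is the spectral norm of the matrix of $k\times k$ minors. So $\mathcal D(J)$ is comparable to the largest absolute value of a minor of $J$, counting the empty minor as $1$.

**Lemma 4.** *For all $J\in\mathbb R^{d\times d}$, $\mathbf y\in\mathbb R^d$ and $0<\mu\le1$,*
$$\mathrm{vol}\{\mathbf v\in[-1,1]^d:\ \|\mathbf v^{\circ2}+J\mathbf v-\mathbf y\|\le\mu\}\le C_d\,\mu^{d/2}/\mathcal D(J).$$

*Proof.* Let $\chi_0\ge0$ be smooth, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Put $\phi(\alpha,\beta)=\int\chi_0(v)e^{\mathrm i(\alpha v^2+\beta v)}dv$. Van der Corput's lemma [13, Ch. VIII] gives $|\phi|\lesssim(1+|\alpha|)^{-1/2}$. Two integrations by parts give $|\phi|\lesssim\beta^{-2}$ when $|\beta|\ge8(1+|\alpha|)$. Together these also give $|\phi|\lesssim(1+|\beta|)^{-1/2}$.

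Let a largest minor of $J$ have row set $I$ and column set $I'$. Set $\mu_j=1$ for $j\in I'\setminus I$, and $\mu_j=\mu$ otherwise. Using these tolerances only enlarges the set. Apply (7) with the product cutoff. The inner integral has modulus $\prod_j|\phi(\xi_j,\zeta_j)|$, where $\boldsymbol\zeta=J^\top\boldsymbol\xi$.

Change variables from $\boldsymbol\xi$ to $\big((\xi_j)_{j\notin I},(\zeta_j)_{j\in I'}\big)$. The Jacobian is the chosen minor up to sign, so it contributes $O(1/\mathcal D(J))$. We bound the remaining integral by a product with one factor per index:

| Index $j$ | Factor, including $\mu_j$ | Bound |
|---|---|---|
| $j\notin I\cup I'$ | $\mu\int_{\lvert\alpha\rvert\le1/\mu}\sup_\beta\lvert\phi\rvert\,d\alpha$ | $O(\mu^{1/2})$ |
| $j\in I\cap I'$ | $\mu\int\sup_{\lvert\alpha\rvert\le1/\mu}\lvert\phi\rvert\,d\beta$ | $O(\mu^{1/2})$ |
| $j\in I\setminus I'$ | $\mu\sup\lvert\phi\rvert$ | $O(\mu)$ |
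| $j\in I'\setminus I$ | $\int_{\lvert\alpha\rvert\le1}\int\lvert\phi\rvert\,d\beta\,d\alpha$ | $O(1)$ |

For the second row, split the integral at $|\beta|=16/\mu$. Since $|I\setminus I'|=|I'\setminus I|$, the product is $O(\mu^{d/2})$. □

### 4.3 Induction on Scales

The factor $1/\mathcal D(J)$ in Lemma 4 is essential. An affine map that is far from tangent can stay close to $F$ in many small balls, and this factor pays for their number.

**Lemma 5.** *Let $B_t\subset\mathbb R^d$ denote the ball of radius $t$ around a fixed center. Let $F:B_{2\varrho}\to\mathbb R^d$ be $C^3$ and satisfy*
$$D^2F(\boldsymbol\theta)[\mathbf v,\mathbf v]=P(\boldsymbol\theta)\,(Q(\boldsymbol\theta)\mathbf v)^{\circ2},$$
*where $P^{\pm1}$, $Q^{\pm1}$ and $D^3F$ are bounded. Then, for every affine $L$ and $0<\eta\le1$,*
$$\mathrm{vol}\{\boldsymbol\theta\in B_\varrho:\ \|F-L\|\le\eta\}\le C\eta^{d/2}\log^C(2+1/\eta).$$
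*The constant $C$ depends only on $d$, $\varrho$ and the assumed bounds.*

*Proof.* Define
$$W(\eta,t)=\eta^{-d/2}\sup_L\ \mathrm{vol}\{\boldsymbol\theta\in B_t:\ \|F-L\|\le\eta\}.$$
We claim that there is a constant $\delta_0\le\min(1/8,\varrho/2)$ such that
$$W(\delta^3,t)\le C\,W(\delta^2,t+\delta)\qquad\text{for }\delta\le\delta_0,\ t+\delta\le2\varrho. \tag{8}$$

Fix $G=F-L$ and let $S=\{\boldsymbol\theta\in B_t:\|G\|\le\delta^3\}$. Choose a maximal $\delta$-separated subset $\{\boldsymbol\theta_l\}$ of $S$, and put $J_l=DG(\boldsymbol\theta_l)/\delta$. For $|\mathbf v|\le1$, Taylor's theorem gives
$$\delta^{-2}G(\boldsymbol\theta_l+\delta\mathbf v)=J_l\mathbf v+\tfrac12P(\boldsymbol\theta_l)(Q(\boldsymbol\theta_l)\mathbf v)^{\circ2}+O(\delta). \tag{9}$$
Multiply by $2P^{-1}$, and take a fixed multiple of $Q\mathbf v$ as the new variable. These changes alter volumes and singular values by bounded factors. Lemma 4 with $\mu\asymp\delta$ then shows that the ball of radius $\delta$ around $\boldsymbol\theta_l$ meets $S$ in volume $O(\delta^d\delta^{d/2}/\mathcal D(J_l))$. These balls cover $S$.

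Next, the set $\{|\mathbf v|\le\frac12,\ |J_l\mathbf v|\le1\}$ has volume $\gtrsim1/\mathcal D(J_l)$, by the singular value decomposition. On this set, (9) gives $\|G\|\le C\delta^2$. The balls of radius $\delta/2$ around the points $\boldsymbol\theta_l$ have disjoint interiors. Therefore
$$\mathrm{vol}(S)\lesssim\delta^{d/2}\sum_l\frac{\delta^d}{\mathcal D(J_l)}\lesssim\delta^{d/2}\,\mathrm{vol}\{\boldsymbol\theta\in B_{t+\delta}:\|G\|\le C\delta^2\}.$$
By shifting the constant term of $L$, we cover the last set by $O(1)$ sets of tolerance $\delta^2$. Its volume is thus $O(\delta^dW(\delta^2,t+\delta))$, which proves (8).

Start from $W(\eta,\varrho)$ and apply (8) until the tolerance exceeds $\delta_0^3$, at which point $W=O(1)$. Each step raises the tolerance to the power $2/3$, so there are $O(1+\log\log(2+1/\eta))$ steps. The successive values of $\delta$ at least double, so their sum is at most $2\delta_0\le\varrho$. Multiplying the constants from (8) gives the result. □

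*Proof of Theorem 1(c).* By Lemma 3, Lemma 5 applies with $d=r$, uniformly for small $h$. Condition (5) implies $\|F-L\|\le\eta_{r-1}=C_1\epsilon/h^{2r}$. If $\eta_{r-1}\le1$, it therefore holds on volume $O(\eta_{r-1}^{r/2}\log^C(1/\epsilon))$. Otherwise $\lambda_{2r}=O(1)$ and the claim is trivial. □

### 4.4 Fine-Grained Analysis

The previous proof uses the weakest tolerance in (5). At moderate accuracy it is better to keep only the most precise outputs.

**Lemma 6.** *Let $r=3q-1$. For small $\Omega$ and $h_0$, the subset of $\Omega$ on which (5) holds has volume $O\big(\log(1/\epsilon)\prod_{i<q}\eta_i\big)$, uniformly in $L$.*

*Proof.* For a unit vector $\boldsymbol\xi\in\mathbb R^q$, put $f=\sum_{i<q}\xi_i(F_i-L_i)$. The polynomial $\sum_{i<q}\xi_is^i$ vanishes at no more than $q-1$ of the points $s_j^*$. By (6), the Hessian of $f$ at $(\boldsymbol\theta^*,0)$ has rank at least $2q$. By compactness, it has $2q$ eigenvalues of modulus at least $2c$, with $c>0$ independent of $\boldsymbol\xi$. Let $E$ be the span of the corresponding eigenvectors.

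Choose a ball around $\boldsymbol\theta^*$, and $h_0$, so that all these Hessians stay within spectral distance $c$ of their values at $(\boldsymbol\theta^*,0)$. Let $\chi$ be a smooth cutoff supported in this ball and equal to $1$ on $\Omega$. On each slice of the ball parallel to $E$,
$$|\nabla_Ef(\mathbf w+\mathbf d)-\nabla_Ef(\mathbf w)|\ge c|\mathbf d|.$$
On such a slice,
$$\Big|\int\chi e^{\mathrm iRf}d\mathbf w\Big|^2\le\int_E\Big|\int\chi(\mathbf w+\mathbf d)\chi(\mathbf w)e^{\mathrm iR(f(\mathbf w+\mathbf d)-f(\mathbf w))}d\mathbf w\Big|\,d\mathbf d.$$
The map $L$ contributes only a constant to the inner phase. As a function of $\mathbf w$, the quotient $(f(\mathbf w+\mathbf d)-f(\mathbf w))/|\mathbf d|$ has bounded derivatives of each positive order, and its gradient has length at least $c$. Repeated integration by parts bounds the inner integral by $C(1+R|\mathbf d|)^{-2q-1}$. The right side is therefore $O((1+R)^{-2q})$.

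Take square roots and integrate over the slices. Then (7) bounds the volume by
$$C\prod_{i<q}\eta_i\int_{\{|\xi_i|\le1/\eta_i\}}(1+|\boldsymbol\xi|)^{-q}\,d\boldsymbol\xi.$$
Since $\eta_i\ge\epsilon$, the integral is $O(\log(1/\epsilon))$. □

Here $\eta_i=C_1\epsilon/h^{3q+i}$, so Theorem 1(d) follows. This completes the proof of Theorem 1.

## 5 Consequences for Identification

**Corollary 1** (Fixed Sampling Period). *If $1\le\nu\le p$ and $h\le h_0$ is fixed, then $m(h,\epsilon)$ is $O(\epsilon^{-\nu/2})$ and $\Omega(\epsilon^{-\nu/2}/\log^C(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Use (b), and (c) with $r=\nu$. □

For example, consider $k$ unit masses joined in a chain by springs, with an end mass resting against a soft wall. The stiffness matrix is tridiagonal with nonzero off-diagonal entries, so the system is controllable and observable with $n=2k$. It has two modes in continuous time. After sampling, it needs $\epsilon^{-(k-1/2)}$ modes, up to logarithms.

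In the next two corollaries, the constants may also depend on $a$.

**Corollary 2** (Joint Scaling). *Let $1\le\nu\le p$, let $\epsilon=h^a$ and let $h\to0$. If $4\le a\le\nu$, then*
$$h^{-a^2/14+1}\lesssim m\lesssim h^{-a^2/10},\qquad h^{-a(a-2)/8}\lesssim m_{\rm cvx}\lesssim h^{-(a-1)^2/8}.$$
*If $\nu\ge3$ and $a>6$, then $m_{\rm cvx}/m\gtrsim h^{-\kappa}$ for some $\kappa>0$.*

*Proof.* In (d), the exponent of $1/h$ is $a^2/14-\frac72(q-a/7)^2+q/2$. Take $q$ to be an integer nearest to $a/7$; the slack absorbs the logarithm.

In (b), the $r$th exponent is at most $\frac12\int_0^r(a-r-t/2)_+\,dt$. For $r\le2a/3$, this equals $ra/2-5r^2/8\le a^2/10$. For larger $r$, it is at most $a^2/18$. In (a), the $r$th exponent is $r(a-1-r)_+/2$, which is maximized by an integer nearest to $(a-1)/2$.

For $a>6$, the term $r=3$ of (a) has a strictly larger exponent than the terms $r=1,2$ of (b). For $r\ge3$, each positive exponent in (b) is strictly smaller than its counterpart in (a). This proves the last claim. □

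**Corollary 3** (Several Contacts). *Let $\epsilon=h^a$ with $a\ge4$, and let $h\to0$. Every system $\dot{\mathbf x}=A\mathbf x+\sum_{l=1}^k\mathbf b_l(\mathbf c_l^\top\mathbf x)_+$ has $m\lesssim h^{-ka^2/2}$. Some such system has $m\gtrsim h^{-k(a^2/16-1)}$.*

*Proof.* By variation of constants, $\Phi_h(\mathbf x)-e^{Ah}\mathbf x$ is a combination of the vectors $A^i\mathbf b_l$, $i<n$, with coefficients $O(h^{i+1}\|\mathbf x\|)$. Rounding as in Section 3.3 uses $O(\prod_{j=1}^n\lambda_j^k)$ modes, and $\sum_{j\ge1}(a-j)_+\le a^2/2$.

For the lower bound, take $k$ uncoupled copies of a system with $a\le\nu\le p$. The product of their maps $F$ satisfies Lemma 5 with $d=kr$. Hence $m\gtrsim\lambda_{2r}^{kr/2}/\log^C(1/\epsilon)$. Take $r$ to be an integer nearest to $a/4$. □

**Other contacts and offsets.** The lower bounds use only trajectories within $O(h)$ of $\mathbf x^*$. They therefore persist if the system has further contacts whose boundaries avoid $\mathbf x^*$, with the active ones absorbed into $A$. A wall offset is handled by appending a constant coordinate. The augmented system satisfies $\nu\le p$ whenever the original pair $(A,\mathbf b)$ is controllable. The lower bounds then apply provided that $\mathbf x^*$ is positive in the appended coordinate.

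**Finite data.** Each latent lower bound shows that one matrix fits at most some fraction $\pi$ of the states $\mathbf x_{\boldsymbol\theta}$. Fitting is defined by $2n$ linear inequalities in $(\mathbf x,\Phi_h(\mathbf x),\|\mathbf x\|)$, so these events have finite VC dimension. Their empirical frequencies therefore converge uniformly [14], and a large enough random sample needs at least $1/(2\pi)$ modes. On such data, no improvement to the algorithm of [3] can return a smaller model at the same tolerance.

**The three-mode observation.** A trajectory stays on one side of the boundary unless $|\mathbf c^\top\mathbf x|\lesssim h\|\mathbf x\|$. So the two matrices $e^{Ah}$ and $e^{(A+\mathbf b\mathbf c^\top)h}$ are exact on all but an $O(h)$ fraction of the unit cube. By the construction in Lemma 2 with $K_r=1$, they fit the remaining states within $O(h^2)$. Conversely, the case $r=1$ in the proof of Theorem 1(e) shows that no bounded number of modes fits all states with tolerance $o(h^2)$. The experiments in [3] use $(h,\epsilon)=(0.03,0.01)$ and $(0.05,0.1)$. Both have $\epsilon>h^2$, which is consistent with this threshold, although the constants depend on the stiffness.

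## 6 Conclusions: Limitations, Future Work and Broader Impacts

We have quantified the number of linear modes created by sampling one soft contact, for small $h$ and $1\le\nu\le p$. The latent count is determined up to logarithms for fixed $h$, and up to constants when $\nu\ge2$ and $\epsilon\ge h^7$. The convex count is determined up to constants throughout.

Three limitations remain. (a) The latent bounds do not match in the joint limit. We place the coefficient of $a^2$ between $1/14$ and $1/10$, and we do not know whether Theorem 1(b) is always tight. (b) The constants depend on the system, and we do not treat sampling periods that are long relative to its dynamics. (c) The hard states lie near grazing trajectories and may be rare in recorded data, so the bounds concern uniform accuracy and do not describe average error.

Uniform accuracy matters when a learned model is used for safety verification. Our results show that a small model which fits typical data well need not remain accurate near grazing contact. At tight tolerances, it may be preferable to identify the continuous-time contact model directly.
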